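# THE THINNEST COVERING OF $R^m$ BY SETS OF GIVEN DIAMETER HAS DENSITY OF ORDER $m$

Claude

*Autonomous unpublished manuscript*

Let $\theta_m$ be the least density of a covering of Euclidean $m$-space by sets of diameter at most 1, each set being charged the volume of a ball of diameter 1. We prove that $m/2200<\theta_m<16m$ for all sufficiently large $m$. The upper bound is smaller by a factor of order $\log m$ than the best one known for balls. The lower bound extends the linear bound of Coxeter, Few and Rogers, with a smaller constant, from balls to arbitrary sets. For $n$ uniform random points in a fixed compact Jordan measurable region, partitioned into $k$ clusters with $k\to\infty$ and $k/n\to0$, this determines the asymptotic optimal cluster diameter to within a factor $1+O(1/m)$.

## 1. Introduction

Throughout, $\|\ \|$ is the Euclidean norm and $c_m$ is the volume of the unit ball of $R^m$. This paper concerns two problems.

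**Problem 1.** Given $R>0$, find a lattice $\Lambda$ and sets $A_1,\ldots,A_N$ of diameter at most $2R$, whose translates by $\Lambda$ cover $R^m$, so that the density

$$Nc_mR^m/\det\Lambda$$

is as small as possible. The infimum does not depend on $R$ and is denoted by $\theta_m$.

**Problem 2.** Given $n$ independent uniform points in a compact region $D\subseteq R^m$ of volume $V>0$, divide them into $k$ clusters so that the largest diameter of a cluster is as small as possible. The optimal value is denoted by $z^*(n,k)$.

In Problem 1 the sets can be made convex, by taking convex hulls, or disjoint, by removing overlaps. Periodicity is also harmless. A covering of a cube of side $L$ by $N$ sets of diameter at most $2R$ can be repeated periodically, so every such covering satisfies

$$N\geq\theta_mL^m/(c_mR^m).\tag{1.1}$$

Problem 2 is the third of the clustering problems analysed by Frieze [11]. Suppose that $k\to\infty$, $k/n\to0$ and $D$ is a cube. His bounds place $z^*(n,k)(kc_m/V)^{1/m}$, with probability tending to 1, between two constants which approach $\sqrt2$ and $\sqrt{2\pi e}$ for large $m$. The law of large numbers of Mitsche and Penrose [14] for clique covers shows that this quantity converges. Its limit is $2\theta_m^{1/m}$, so what remains is Problem 1.

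The isodiametric inequality gives $1\leq\theta_m\leq\beta_m$, where $\beta_m$ is the least density of a covering by equal balls. The Heppes–Lenz conjecture [3, §1.3, Conjecture 4] asserts that $\theta_m=\beta_m$. Tolmachev [18] has recently disproved it for $m=2$. For large $m$ it is known that

$$(e^{-3/2}+o(1))m\leq\beta_m\leq(\tfrac12+o(1))m\log m.$$

The lower bound is due to Coxeter, Few and Rogers [6]. The upper bound is Dumer's improvement [7], by a factor 2, of the bound of Rogers [15]. Bukh, Gao, Liu, Pikhurko and Sun [4] showed that the usual random periodic construction cannot improve on it, for translates of any convex body. For $\theta_m$ we know of no earlier upper bound of smaller order than $m\log m$, and of no earlier lower bound tending to infinity.

We determine the order of $\theta_m$. Theorems 2.1 and 3.1 show that

$$m/2200<\theta_m<16m,\tag{1.2}$$

the first inequality for all sufficiently large $m$ and the second for $m\geq100$. Hence, under the assumptions of Theorem 4.1, the limiting constant in Problem 2 is

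$$2\theta_m^{1/m}=2+\frac{2\log m+O(1)}{m}.$$

We have not tried to optimise the constants in (1.2). Nor do we decide the Heppes–Lenz conjecture for large $m$. By (1.2), however, it can hold in a dimension $m\geq100$ only if balls cover that space with density less than $16m$.

The lower bound has two steps. We first enclose an arbitrary set of diameter 2 in a body of volume at most $c_m$ which is uniformly smooth and uniformly convex, with constants independent of $m$. This uses the proximal average of convex functions [2] and the Blaschke–Santaló inequality; the use of the latter was suggested by its transport form in Fathi [10]. We then prove a linear bound for coverings by such bodies, which need not be congruent. An integration by parts replaces the Delaunay simplices of [6]. For equal balls, the change of variables involved is a smoothed version of Edelsbrunner's mixed complex [8].

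The upper bound starts, as in [15], with random balls, but stops at density about $15m$. The uncovered set is then so sparse that a larger ball meets it in few nearly antipodal pairs. Deleting these pairs leaves a set of the permitted diameter. Such sets cover more efficiently than the original balls, which makes the remainder sparser still, and we iterate. Sparse subsets of a large sphere have been used before to construct sets of small diameter that are hard to cover by balls; see [1] and its references.

## 2. Analysis of problem 1: the lower bound

We use two classical results. Every set of diameter at most 2 lies in a convex body of constant width 2 [9]. If a convex body $K$ has its centroid at the origin and $K^\circ=\{y:x\cdot y\leq1\text{ for all }x\in K\}$, then the Blaschke–Santaló inequality [17] states that

$$\operatorname{vol}(K)\operatorname{vol}(K^\circ)\leq c_m^2.\tag{2.1}$$

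**Notation.** For $0<a\leq b$, a function $f:R^m\to R$ is *$(a,b)$-curved* if $f(x)-a\|x\|^2/2$ is convex and $f(x)-b\|x\|^2/2$ is concave. We write $t_+=\max(t,0)$, and $\preceq$ is the usual order on symmetric matrices.

**Lemma 2.1.** *Let $A$ be a convex body of constant width 2 containing the origin, and let $h(w)=\max_{\xi\in A}\xi\cdot w$. Then $h(w)^2/2-4\|w\|^2$ is concave.*

**Proof.** We have $h(w)+h(-w)=2\|w\|$ and $0\leq h(w)\leq2\|w\|$. Fix $w_0\neq0$ and let $\xi,\xi'\in A$ attain $h(w_0)$ and $h(-w_0)$ respectively. Then

$$\xi\cdot w\leq h(w)\leq\ell(w):=2\|w\|+\xi'\cdot w,$$

with equality throughout at $w_0$. Hence $\nabla\ell(w_0)=\xi$. The function $\ell^2/2$ touches $h^2/2$ from above at $w_0$, and its Hessian there is

$$\xi\xi^T+\frac{2h(w_0)}{\|w_0\|}\Bigl(I-\frac{w_0w_0^T}{\|w_0\|^2}\Bigr)\preceq8I.$$

At the origin $h^2/2$ is touched from above by $2\|w\|^2$. Thus at every point the continuous function $h^2/2-4\|w\|^2$ is touched from above by a function which is smooth nearby and has Hessian $\preceq0$ at that point.

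This implies concavity. Otherwise, on some segment with parameter $t$, subtracting a suitable affine function and $\delta t^2$, with $\delta>0$ small, would produce an interior minimum. The touching function would have second derivative at least $2\delta$ there. □

**Lemma 2.2.** *Let $A\subseteq R^m$ have diameter at most 2. There are a point $c$ and a $(1/17,17)$-curved function $P\geq0$, positively homogeneous of degree 2, such that $K=\{x:P(x)\leq\frac12\}$ satisfies*

$$A\subseteq c+K\quad\text{and}\quad\operatorname{vol}(K)\leq c_m.$$

**Proof.** We may assume that $A$ has constant width 2. We construct $P$ for every $c\in A$ and choose $c$ at the end.

Let $h$ be the support function of $A-c$, and put

$$F(x)=\tfrac12h(-x)^2,\qquad G(z)=\inf\{\tfrac12t^2:t\geq0,\ z\in t(A-c)\}\in[0,\infty].$$

The function $G$ is convex and lower semicontinuous, and its conjugate $\sup_z(w\cdot z-G(z))$ is $h(w)^2/2$. Consequently

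$$F(x)+G(z)\geq-x\cdot z.\tag{2.2}$$

By Lemma 2.1, $h^2/2$ is an infimum of quadratics with Hessian $8I$. Its conjugate $G$ is therefore a supremum of quadratics with Hessian $I/8$, so $G(z)-\|z\|^2/16$ is convex. This last function is also non-negative, because $A-c$ lies in the ball of radius 2 about the origin. Define

$$P(x)=\min_z\tfrac12\bigl(F(2x-z)+G(z)+\|x-z\|^2\bigr).\tag{2.3}$$

Then $P$ is positively homogeneous of degree 2, and taking $z=0$ gives $P(x)\leq9\|x\|^2/2$.

*Curvature.* For fixed $z$ with $G(z)<\infty$, Lemma 2.1 shows that the expression minimised in (2.3), less $17\|x\|^2/2$, is concave in $x$. Taking the minimum preserves concavity. On the other hand,

$$\frac{\|z\|^2}{32}+\frac{\|x-z\|^2}{2}-\frac{\|x\|^2}{34}=\frac{17}{32}\Bigl\|z-\frac{16}{17}x\Bigr\|^2.$$

So the same expression, less $\|x\|^2/34$, is non-negative and jointly convex in $(x,z)$. Its minimum over $z$ is non-negative and convex in $x$. Thus $P$ is $(1/17,17)$-curved, and $K$ is a convex body with the origin in its interior.

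*Containment.* For $x,\xi\in A-c$ we have $-x\cdot\xi\leq\|x-\xi\|^2/4\leq1$. Hence $F(x)\leq\frac12$, and clearly $G(x)\leq\frac12$. Taking $z=x$ in (2.3) shows that $x\in K$.

*Polarity.* Let the minima defining $P(x)$ and $P(x')$ be attained at $x-p$ and $x'-p'$. Applying (2.2) twice,

$$\begin{aligned}2P(x)+2P(x')&\geq-(x+p)\cdot(x'-p')-(x'+p')\cdot(x-p)+\|p\|^2+\|p'\|^2\\&=-2x\cdot x'+\|p+p'\|^2.\end{aligned}$$

Thus $-x\cdot x'\leq1$ for $x,x'\in K$, that is, $-K\subseteq K^\circ$. By (2.1) it now suffices to choose $c$ so that the centroid $\gamma(c)$ of $K$ is the origin.

*Choice of $c$.* In (2.3) we may write $z=t(\xi-c)$, replace $G(z)$ by $t^2/2$, and minimise over $\xi\in A$ and $0\leq t\leq5\|x\|$. This shows that $P(x)$ is continuous in $(c,x)$. The radial function of $K$ is $(2P)^{-1/2}$ on the unit sphere, so $\gamma$ is continuous.

By Brouwer's theorem, the map sending $c$ to the point of $A$ nearest to $c+\gamma(c)$ has a fixed point. Take this point as $c$. Then $\gamma(c)\cdot(\xi-c)\leq0$ for all $\xi\in A$.

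Suppose that $\gamma(c)\neq0$ and put $\nu=\gamma(c)/\|\gamma(c)\|$, so that $h(\nu)=0$. Let $x\cdot\nu=s>0$, let $z$ attain the minimum in (2.3), and put $x^*=x-2s\nu$. Since $G(z)<\infty$ we have $z\cdot\nu\leq0$, and so $\|x^*-z\|\leq\|x-z\|$. Also

$$h(z-2x^*)\leq h(z-2x)+4sh(\nu)=h(z-2x).$$

Hence $P(x^*)\leq P(x)$. The reflection of $K\cap\{x:x\cdot\nu>0\}$ in $\nu^\perp$ therefore lies in $K$. This gives $\gamma(c)\cdot\nu\leq0$, a contradiction. □

The next lemma is the covering inequality. Its proof attaches to each point $x$ a probability vector on the members of the covering. One estimate shows that, on average, this vector is spread over at least about $am/b$ members. A second shows that these members nearly contain $x$.

**Lemma 2.3.** *Let $f_1,\ldots,f_N$ be $(a,b)$-curved, and suppose that the translates of the sets $\{f_j\leq0\}$ by a lattice $\Lambda$ cover $R^m$. Suppose also that*

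$$\sum_{j=1}^N\operatorname{vol}\{f_j\leq s\}\leq\theta e^s\det\Lambda\quad\text{for all real }s.\tag{2.4}$$

*Then for $0<\varepsilon<1$*

$$\theta\geq e^{-2-\varepsilon}\bigl((1-\varepsilon)am/b-\varepsilon^{-2}\bigr).$$

**Proof.** Convolve $f_j$ with a smooth even probability density supported in the ball of radius $\delta$, and subtract $b\delta^2/2$. The result is smooth, is $(a,b)$-curved, and lies between $f_j-b\delta^2/2$ and $f_j$. The hypotheses persist with $\theta e^{b\delta^2/2}$ in place of $\theta$. Since $\delta$ is arbitrary, we may assume that the $f_j$ are smooth.

*The weights.* Let $(\varphi_i)$ be the family of all translates of the $f_j$ by $\Lambda$. On a bounded set only finitely many of them take values below a given level. For $y\in R^m$ define $t=t(y)$ and $\lambda_i=\lambda_i(y)$ by

$$\lambda_i=(t-\varphi_i(y))_+/\varepsilon,\qquad\sum_i\lambda_i=1.$$

Some $\varphi_i(y)$ is at most 0, so $t\leq\varepsilon$. When $y$ moves in a bounded set, $t$ changes by no more than the largest change in the finitely many relevant $\varphi_i$. Hence $t$ and the $\lambda_i$ are locally Lipschitz. Put

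$$u_i=\nabla\varphi_i(y),\qquad u=\sum_i\lambda_iu_i,\qquad q=\sum_i\lambda_i^2,\qquad\tau=(1-\varepsilon)/b.$$

At almost every $y$, the function $t$ and all the $\lambda_i$ are differentiable. At such a point $\nabla\lambda_i=0$ if $\lambda_i=0$. If $\lambda_i>0$, then

$$\nabla\lambda_i=-w_i/\varepsilon,\quad\text{where }w_i=u_i-\nabla t.$$

Let $W$ be the matrix whose columns are the $w_i$ with $\lambda_i>0$. These columns sum to zero, because $\sum\lambda_i=1$.

*A change of variables.* Let $x=y-\tau u(y)$. Almost everywhere the derivative of this map is the symmetric matrix

$$J=I-\tau\sum_i\lambda_i\nabla^2\varphi_i(y)+\frac\tau\varepsilon WW^T\succeq\varepsilon I+\frac\tau\varepsilon WW^T.$$

It follows that

$$0\preceq J^{-1}\preceq I/\varepsilon,\qquad W^TJ^{-1}W\preceq(\varepsilon/\tau)I.\tag{2.5}$$

The field $u$ is periodic and Lipschitz. Integrating $J$ along almost every segment and using continuity gives

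$$(x(y)-x(y'))\cdot(y-y')\geq\varepsilon\|y-y'\|^2.$$

The map is onto, being a bounded continuous perturbation of the identity. So it has a Lipschitz inverse $y(x)$, which commutes with translation by $\Lambda$ and has derivative $J^{-1}$ almost everywhere.

From now on $\lambda_i,u_i,u$ and $q$ are evaluated at $y=y(x)$. Let $E$ denote the average over $x$ in a fundamental domain of $\Lambda$, and put

$$Q=Eq>0,\qquad U=\tau E\|u\|^2.$$

*First estimate.* The vector field

$$Z(x)=\sum_i\lambda_i^2(u_i-a\tau u)$$

is periodic and Lipschitz, so $E\operatorname{div}Z=0$. Since $\tau u=y-x$,

$$\operatorname{div}_x(u_i-a\tau u)=\operatorname{tr}\bigl((\nabla^2\varphi_i(y)-aI)J^{-1}\bigr)+am\geq am.$$

Therefore, almost everywhere,

$$\operatorname{div}Z\geq amq-2S/\varepsilon,\quad\text{where }S=\sum_{i:\lambda_i>0}\lambda_iw_i^TJ^{-1}(u_i-a\tau u).$$

Put $p=\sum\lambda_iw_i$. Then $u_i=w_i-p+u$, and so

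$$S=\sum\lambda_iw_i^TJ^{-1}w_i-p^TJ^{-1}p+(1-a\tau)p^TJ^{-1}u.$$

By (2.5),

$$w_i^TJ^{-1}w_i\leq\varepsilon/\tau,\qquad0\leq p^TJ^{-1}p\leq\varepsilon q/\tau,\qquad u^TJ^{-1}u\leq\|u\|^2/\varepsilon.$$

As $0<a\tau<1$, the Cauchy–Schwarz inequality gives $S\leq\varepsilon/\tau+(q/\tau)^{1/2}\|u\|$. Thus

$$\begin{aligned}\tau\operatorname{div}Z&\geq a\tau mq-2-2\varepsilon^{-1}(q\tau)^{1/2}\|u\|\\&\geq(a\tau m-\varepsilon^{-2})q-2-\tau\|u\|^2.\end{aligned}$$

Averaging, we obtain

$$(a\tau m-\varepsilon^{-2})Q\leq2+U.\tag{2.6}$$

*Second estimate.* If $\lambda_i>0$ then $\varphi_i(y)<t\leq\varepsilon$, and hence

$$\varphi_i(x)\leq\varepsilon-\tau u_i\cdot u+b\tau^2\|u\|^2/2.$$

Multiply by $\lambda_i$, sum, and use $b\tau\leq1$. With $L=2+\varepsilon$ this gives

$$2+\tau\|u\|^2/2\leq\sum_i\lambda_i(L-\varphi_i(x))_+.\tag{2.7}$$

By (2.4),

$$E\sum_i(L-\varphi_i(x))_+^2\leq\int_{-\infty}^L2(L-s)\theta e^s\,ds=2\theta e^L.$$

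Averaging (2.7) and applying the Cauchy–Schwarz inequality, we find that

$$4+2U\leq(2+U/2)^2\leq2\theta e^LQ.$$

Together with (2.6), this yields $a\tau m-\varepsilon^{-2}\leq\theta e^L$. □

**Theorem 2.1.** *For every $m\geq1$ and $0<\varepsilon<1$,*

$$\theta_m\geq e^{-2-\varepsilon}\bigl((1-\varepsilon)m/289-\varepsilon^{-2}\bigr).$$

*In particular $\theta_m>m/2200$ for all sufficiently large $m$.*

**Proof.** Take a covering as in Problem 1 with $R=\sqrt m$. Apply Lemma 2.2 to $A_j/R$, obtaining $c^{(j)}$, $P_j$ and $K_j$, and put

$$f_j(x)=P_j(x-Rc^{(j)})-m/2.$$

Then $f_j$ is $(1/17,17)$-curved and $f_j\leq0$ on $A_j$. For $s>-m/2$ the set $\{f_j\leq s\}$ is a translate of $(m+2s)^{1/2}K_j$, so its volume is at most

$$c_mR^m(1+2s/m)^{m/2}\leq c_mR^me^s.$$

For $s\leq-m/2$ its volume is zero. Thus Lemma 2.3 applies with $\theta$ equal to the density of the covering. The last assertion follows from $289e^2<2136$. □

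## 3. Analysis of problem 1: the upper bound

In this section $m\geq100$, $R=\sqrt m$ and $v=c_mR^m$. The Minkowski–Hlawka theorem [16] provides a lattice packing of balls with density at least $2^{-m}$. We can therefore fix a lattice $\Lambda$ which has no non-zero vector shorter than $2.5R$ and satisfies

$$\det\Lambda\leq2.5^mv.\tag{3.1}$$

Every ball of radius less than $1.25R$ projects injectively into the torus $T=R^m/\Lambda$.

**Notation.** A set is *periodic* if it is invariant under $\Lambda$. For a measurable periodic set, $\mu$ denotes the volume of its image in $T$. For any periodic $H$ let $H^r=\{x:\operatorname{dist}(x,H)<r\}$. We call $H$ *$r$-sparse* if $\mu(H^r)\leq v/100$.

Part (i) of the next lemma is a form of an inequality of Kneser [12].

**Lemma 3.1.** *Let $H$ be periodic.*

(i) *If $r\geq1$, then $\mu(H^r)\leq r^m\mu(H^1)$.*

(ii) *If $r\geq R$ and $H$ is $r$-sparse, then $H$ is empty.*

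**Proof.** For (i), suppose first that $H$ is a finite union of cosets of $\Lambda$. The Voronoi cell $C$ of a point $\xi\in H$ is convex and contains $\xi$. So contraction about $\xi$ by the factor $1/r$ maps $C\cap H^r$ into $C\cap H^1$. Summing over the cosets proves (i) in this case. In general, exhaust a countable dense periodic subset of $H$ by finite unions of cosets and pass to the limit.

For (ii), if $H\neq\emptyset$ then $H^r$ contains an open ball of radius $R$, and so $\mu(H^r)\geq v$. □

We next bound the probability that random balls fail to cover a given ball. A union bound over a fine net would lose the factor $\log m$ that we wish to save. We count instead the points determined by at most $m$ of the centres, as in Clarkson's random sampling method [5].

**Lemma 3.2.** *Let $B$ be a closed ball and let $\rho>0$. Let $\Pi$ be a Poisson process of constant intensity on a bounded Borel subset of $R^m$, with expected size at most $M$, where $M\geq m$. Suppose that for every $y\in B$ the expected number of $c\in\Pi$ with $\|c-y\|<\rho$ is at least $M_0$. Then*

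$$Y=\{y\in B:\|y-c\|\geq\rho\text{ for all }c\in\Pi\}$$

*satisfies*

$$\operatorname{Prob}(Y\neq\emptyset)\leq4(eM/m)^me^{-M_0}.$$

**Proof.** Consider the sphere $\partial B$ and the spheres of radius $\rho$ about the points of $\Pi$. If the compact set $Y$ is non-empty, it has a boundary point, which lies on one of these spheres. Choose $y\in Y$ lying on as many of them as possible, and let $\Sigma$ be the intersection of those through $y$.

By maximality, every point of $Y\cap\Sigma$ satisfies all the remaining constraints strictly. Hence $Y\cap\Sigma$ is both open and closed in $\Sigma$. An intersection of spheres with more than two points is connected. So either $|\Sigma|\leq2$ or $\Sigma\subseteq Y$.

Now select spheres through $y$ one at a time, each strictly reducing the intersection $\Sigma'$ of those selected. Stop when $\Sigma'=\Sigma$ or when $m$ have been selected. Each selection after the first lowers the dimension of the affine hull of $\Sigma'$, so after $m$ selections $|\Sigma'|\leq2$. Thus we end either with $y\in\Sigma'$ and $|\Sigma'|\leq2$, or with $\Sigma'\subseteq Y$. In both cases the lexicographically first or last point of $\Sigma'$ belongs to $Y$.

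Each subset of $\Pi$ of size $j\leq m$ determines at most four candidate points in this way: we may include or omit $\partial B$, and take the first or the last point. A candidate lies in $Y$ only if it lies in $B$ and no other point of $\Pi$ is at distance less than $\rho$ from it. By the multivariate Mecke formula [13, Theorem 4.4], the expected number of such candidates is found by integrating over the $j$ chosen points, with the other points forming an independent copy of $\Pi$. It is therefore at most

$$4e^{-M_0}\sum_{j=0}^m\frac{M^j}{j!}\leq4e^{-M_0}\Bigl(\frac Mm\Bigr)^m\sum_{j=0}^m\frac{m^j}{j!}\leq4(eM/m)^me^{-M_0}.\qquad\square$$

**Lemma 3.3.** *Let $H$ be periodic, and let $1\leq r\leq R$ and $s\geq8$. If $r>1$, assume that $H$ is $r$-sparse. Then there are at most*

$$1.05(s+7)m\,e^{-(r-1)^2/9}\det\Lambda/v$$

*sets of diameter at most $2R$ whose translates by $\Lambda$ cover all of $H$ except an $s$-sparse set.*

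**Proof.** Put $\rho^2=m+(r-1)^2/4\leq5m/4$ and $w=c_m\rho^m$. Since $\log(1+t)\geq8t/9$ for $0\leq t\leq\frac14$,

$$w\geq ve^{(r-1)^2/9}.\tag{3.2}$$

For $c\in R^m$ define

$$A(c)=\{y\in H:\|y-c\|\leq\rho,\ \operatorname{dist}(2c-y,H)\geq r-1\}.$$

If $y,y'\in A(c)$, then $\|y'-(2c-y)\|\geq r-1$. By the parallelogram law,

$$\|y-y'\|^2=2\|y-c\|^2+2\|y'-c\|^2-\|y+y'-2c\|^2\leq4\rho^2-(r-1)^2=4R^2.$$

Thus $A(c)$ has diameter at most $2R$. Also $A(c+\ell)=A(c)+\ell$ for $\ell\in\Lambda$.

Let $\alpha=s+7$. Take a Poisson process of intensity $\alpha m/w$ on $T$, let $\Pi$ be its periodic lift to $R^m$, and put

$$H_1=H\setminus\bigcup_{c\in\Pi}A(c).$$

We estimate the probability that a fixed point $x$ lies in $(H_1)^1$.

Let $B$ be the closed unit ball about $x$, and let $C$ be the closed ball about $x$ of radius $(\rho^2+1)^{1/2}<1.25R$. Then $\Pi\cap C$ is a Poisson process on $C$, and

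$$\operatorname{vol}(C)=(1+\rho^{-2})^{m/2}w\leq\sqrt e\,w.$$

Put $C'=C$ if $r=1$, and $C'=\{c\in C:2c-x\notin H^r\}$ if $r>1$. The map $c\mapsto2c-x$ preserves the measure on $T$, so in both cases $\operatorname{vol}(C\setminus C')\leq v/100\leq w/100$.

For each $y\in B$ the half-ball

$$\{c:\|c-y\|<\rho,\ (c-y)\cdot(y-x)\leq0\}$$

lies in $C$. Hence the open ball of radius $\rho$ about $y$ meets $C'$ in volume at least $0.49w$. Lemma 3.2 therefore applies to $\Pi\cap C'$ with $M=\sqrt e\,\alpha m$ and $M_0=0.49\alpha m$. Let $\mathcal E_x$ be the event that the corresponding set $Y$ is non-empty. Then

$$\operatorname{Prob}(\mathcal E_x)\leq4\bigl(e^{3/2}\alpha e^{-0.49\alpha}\bigr)^m.\tag{3.3}$$

Suppose that $y\in H_1\cap B$ and $c\in\Pi\cap C'$. The definition of $C'$ gives $\operatorname{dist}(2c-y,H)\geq r-1$. Since $y\notin A(c)$, we must have $\|y-c\|>\rho$. Thus $x\in(H_1)^1$ implies $\mathcal E_x$, and by Lemma 3.1(i)

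$$\mu((H_1)^s)\leq s^m\int_T\mathbf 1(\mathcal E_x)\,dx.$$

By (3.1) and (3.3), the expectation of the right-hand side is at most $4v\,g(s)^m$, where

$$g(s)=2.5e^{3/2}s(s+7)e^{-0.49(s+7)}.$$

The function $g$ decreases for $s\geq8$, and $g(8)=300e^{-5.85}<0.87$. By Markov's inequality, $H_1$ is $s$-sparse outside an event of probability at most $400(0.87)^m<0.01$.

Again by Markov's inequality, the number of Poisson points in $T$ exceeds $1.05\alpha m\det\Lambda/w$ with probability at most $1/1.05<0.96$. Some outcome avoids both events, and (3.2) completes the proof. □

**Theorem 3.1.** *For $m\geq100$ we have $\theta_m<16m$.*

**Proof.** Let $t=\lceil R\rceil$. Start with $H=R^m$ and apply Lemma 3.3 repeatedly to the set still uncovered, with

$$(r,s)=(1,8),\ (8,9),\ (9,10),\ \ldots,\ (t-1,t).$$

The final remainder is $t$-sparse, and so is empty by Lemma 3.1(ii). The resulting covering has density at most

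$$1.05m\Bigl(15+\sum_{r\geq8}(r+8)e^{-(r-1)^2/9}\Bigr).$$

The first term of the series is less than $0.07$, and each later term is less than a quarter of its predecessor. The density is therefore less than $1.05\times15.1\,m<16m$. □

## 4. Analysis of problem 2

We now transfer these bounds to random points. The convergence statement below is a reformulation of the dense limit theorem of Mitsche and Penrose [14] for the clique-covering number. We include a short proof, which identifies the limit as $\theta_m$.

**Theorem 4.1.** *Fix $m$ and a compact set $D\subseteq R^m$ of volume $V>0$ whose boundary has measure zero. If $n\to\infty$ with $k\to\infty$ and $k/n\to0$, then*

$$kc_m\bigl(z^*(n,k)/2\bigr)^m/V\to\theta_m\quad\text{in probability}.\tag{4.1}$$

*Consequently, if $m$ exceeds an absolute constant, then with probability tending to 1*

$$2\Bigl(\frac{mV}{2200\,kc_m}\Bigr)^{1/m}\leq z^*(n,k)\leq2\Bigl(\frac{16\,mV}{kc_m}\Bigr)^{1/m}.\tag{4.2}$$

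**Proof.** Fix $0<\varepsilon<1$. For the lower bound define $z$ by

$$kc_m(z/2)^m=(1-\varepsilon)\theta_mV.$$

Then $z\to0$ and $nz^m\to\infty$. Put $z'=z(1+2\sqrt m/L)$, where $L$ is a fixed integer so large that $Lz>2z'$ and

$$\kappa:=\Bigl(\frac{Lz-2z'}{Lz'}\Bigr)^m>1-\varepsilon.$$

Since $\partial D$ has measure zero, $D$ contains $(1-o(1))V/(Lz)^m$ cubes of a grid of side $Lz$. Divide each into subcubes of side $z/L$, and call it *full* if all its subcubes contain sample points. A given cube fails to be full with probability at most

$$L^{2m}\exp(-n(z/L)^m/V)\to0.$$

By Markov's inequality, with probability tending to 1 all but a proportion $o(1)$ of the cubes are full.

Suppose that this happens and that $z^*(n,k)\leq z$. Replace each optimal cluster by its closed neighbourhood of radius $z\sqrt m/L$. The enlarged clusters have diameter at most $z'$ and cover all the full cubes. Inside each full cube take the concentric cube of side $Lz-2z'$. No enlarged cluster meets two of these smaller cubes. Applying (1.1) to each of them gives

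$$kc_m(z/2)^m\geq(1-o(1))\kappa\theta_mV,$$

which contradicts the definition of $z$ for large $n$. Hence $\operatorname{Prob}(z^*(n,k)\leq z)\to0$.

For the upper bound define $z$ instead by $kc_m(z/2)^m=(1+\varepsilon)\theta_mV$. Fix a periodic covering of density $\theta<(1+\varepsilon)\theta_m$ and scale it so that $2R=z$. The $O(z)$-neighbourhood of $D$ has volume $V+o(1)$. The number of sets of the covering that meet $D$ is therefore at most

$$(V+o(1))\theta/(c_m(z/2)^m),$$

which is less than $k$ for large $n$. Assigning each sample point to a set containing it shows that $z^*(n,k)\leq z$, whatever the positions of the points.

This proves (4.1), and (4.2) follows from Theorems 2.1 and 3.1. □
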